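# Breaking Graph Symmetries with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network needs a random input in order to produce outputs that are less symmetric than its data. Among random inputs that remove every symmetry, the inversion kernel has the least entropy, which can be of order $n\log n$ bits on an $n$-node graph. We ask how many bits are needed when an error $\delta$ is tolerated, and determine the worst-case answer for graph autoencoders up to absolute constants. To reconstruct all but a $\delta$ fraction of the node pairs, $\Theta(\delta^{-1}(\log n+\log^2(\delta n)))$ bits are necessary and sufficient. A polynomial-time sampler attains this rate without canonicalization. For spectral or cut error we find a different sharp rate, which is $\Theta(\delta^{-1}\log n)$ for fixed $\delta$ and acquires a factor $\sqrt{\log\log n}$ as $\delta$ shrinks. It comes from an optimal bound on the group that the automorphisms of a graph induce on its leading eigenspaces. The same bound shows that $\Theta(\delta^{-1}\log n)$ bits are necessary and sufficient to predict Ising ground states to fixed accuracy $\delta$.

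## 1 Introduction

Permutation-equivariant networks are the standard models for graphs. They give the same embedding to any two nodes related by an automorphism, which is an obstacle whenever the embeddings must describe relations between nodes (Srinivasan & Ribeiro, 2020; Satorras et al., 2021). For example, take two disjoint cliques with $n/2$ nodes each, and try to autoencode this graph through a node-wise latent space. All $n$ embeddings coincide, so the decoder gets about half of the node pairs wrong.

Lawrence et al. (2025) remove the obstacle by giving the network a random group element drawn from the *inversion kernel*. They show that no noise which breaks all symmetries has less entropy, and conjecture that low entropy makes learning easier. On the two cliques, the kernel has about $n\log n$ bits. Yet one bit is enough: toss a coin to decide which clique is colored red.

Other graphs have no such shortcut. To reconstruct a perfect matching exactly, one must tell all its edges apart, which costs $\log((n/2)!)$ bits. But a matching has so few edges that ignoring them gives an error rate of only $1/n$. The expensive symmetries may therefore be the ones that matter least. This leads to our question: *How many random bits does an equivariant network need in order to reach a given error on every graph?*

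**Contributions** We formulate the question as a trade-off between entropy and error, and solve it for entrywise, spectral and cut error (Section 3). The lower bounds apply to every equivariant noise distribution and to networks of unlimited capacity. The entrywise rate is attained by an adaptive choice of anchor nodes (Section 4). The spectral and cut rates rest on our main technical result: the automorphisms of any graph act on its leading eigenspaces through a small group (Section 5). In Section 6 we apply this result to Ising models.

## 2 Background

**Preliminaries** The group $G=S_n$ acts on vectors and node features by permuting rows, and on $n\times n$ matrices by conjugation. We identify a simple graph with its adjacency matrix $A$. The stabilizer of $x$ is $G_x$, so $G_A$ is the automorphism group. For $K\le G$, let $P_K$ be the orthogonal projection that averages a vector over each $K$-orbit. Given a partition of the nodes into *cells*, a *block* is a product $C\times C'$ of two cells. Logarithms are to base 2, $\mathrm{Ent}$ is Shannon entropy, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

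**Curie's Principle** A function is *jointly equivariant* if $f(gx,gz,\epsilon)=gf(x,z,\epsilon)$ for all $g\in G$. Its output is then fixed by $G_x\cap G_z$. The extra input $z$ can thus break only those symmetries of $x$ that it does not share.

**Inversion kernels** A conditional distribution is equivariant if $\mathbb P(Z\mid X=gx)=\mathbb P(gZ\mid X=x)$. Fix a representative $\gamma(x)$ of each orbit of inputs. The inversion kernel draws $\tilde g$ uniformly from $\{g:g\gamma(x)=x\}$. It is equivariant and has entropy $\log|G_x|$. The method SymPE of Lawrence et al. (2025) feeds the network $\tilde gv$, where the vector $v$ has trivial stabilizer.

## 3 The rate of symmetry breaking

We now allow noise that leaves some symmetries intact, and charge it for its entropy.

**Definition 3.1 (Rate).** A *symmetry-breaking variable* is a random element $Z$ of a $G$-set such that $\mathbb P(Z\mid X)$ is equivariant and each $\mathbb P(Z\mid X=x)$ is discrete. Its *rate* is $\sup_x\mathrm{Ent}(Z\mid X=x)$.

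**Definition 3.2 (Autoencoder).** An *autoencoder* outputs $\hat A=\psi(f(A,Z,\epsilon))$. Here $Z$ is a symmetry-breaking variable, $f$ is jointly equivariant with values in $\mathbb R^{n\times q}$, and $\psi:\mathbb R^{n\times q}\to[0,1]^{n\times n}$ is equivariant. The width $q$ is unrestricted, and the independent noise $\epsilon\sim\mathrm{Unif}(0,1)$ is free of charge.

We consider the entrywise, spectral and cut errors
$$d_1=\frac1{n^2}\sum_{u,v}|A_{uv}-\hat A_{uv}|,\qquad d_{\rm op}=\frac{\|A-\hat A\|}{n},\qquad d_\square=\frac1{n^2}\max_{x,y\in[-1,1]^n}x^\top(A-\hat A)y .$$
The first counts mispredicted links. The second controls the error of a linear message-passing step, and the third controls the error in the size of every cut. Note that $d_\square\le\min(d_1,d_{\rm op})$. Let $R_1(n,\delta)$, $R_{\rm op}(n,\delta)$ and $R_\square(n,\delta)$ be the infimal rates of autoencoders whose expected error is at most $\delta$ on every $n$-node graph.

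The following observation turns entropy into the index of a subgroup.

**Proposition 3.3.**

1. Let $Z$ be a symmetry-breaking variable and condition on $X=x$. For $\Gamma\le G_x$, put $K=\Gamma\cap G_Z$. Then $\mathrm{Ent}(Z\mid X=x)\ge\mathbb E\log[\Gamma:K]$.
2. For each orbit representative $x_0$, let $v(x_0)$ be an array of node features fixed by a subgroup $L\le G_{x_0}$. Then $Z=\tilde g\,v(\gamma(X))$ is a symmetry-breaking variable with entropy at most $\log[G_{x_0}:L]$ on the orbit of $x_0$.

The proof is in Appendix A.1. Part 2 describes SymPE with an encoding that is allowed to have a stabilizer. Our main theorems say how much this freedom saves.

**Theorem 3.4 (Entrywise error).** For $1/n\le\delta\le2^{-9}$,
$$R_1(n,\delta)\asymp\frac{\log n+\log^2(\delta n)}{\delta}.$$

**Theorem 3.5 (Spectral and cut error).** For $1/n\le\delta\le2^{-9}$, we have $R_{\rm op}(n,\delta)\asymp R_\square(n,\delta)\asymp\Psi(n,\delta)$, where
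$$\Psi(n,\delta)=\frac1\delta\left(\log n+\min\left\{\frac1\delta\log\frac1\delta,\ \ \log(4\delta n)\sqrt{\log\log(4\delta n)}\right\}\right).$$

The upper bounds are obtained in the next two sections, and the lower bounds in Appendices A.5 and A.6. At $\delta=1/n$, all three rates have order $n\log n$, like the inversion kernel. At fixed $\delta$ they are polylogarithmic in $n$. For $\delta\ge n^{-1/2}$ they have the following orders.

| Range of $\delta$ | Spectral and cut | Entrywise |
|---|---|---|
| $\delta\ge\frac{\log\log n}{\log n}$ | $\delta^{-1}\log n$ | $\delta^{-1}\log^2n$ |
| $\frac{\sqrt{\log\log n}}{\log n}\le\delta\le\frac{\log\log n}{\log n}$ | $\delta^{-2}\log(1/\delta)$ | $\delta^{-1}\log^2n$ |
| $n^{-1/2}\le\delta\le\frac{\sqrt{\log\log n}}{\log n}$ | $\delta^{-1}\log n\sqrt{\log\log n}$ | $\delta^{-1}\log^2n$ |

## 4 Method: Adaptive anchors

Choosing a uniformly random *anchor* in a cell $C$ costs $\log|C|$ bits. In return, every cell splits according to adjacency to the anchor. Our method chooses an anchor only when the splitting justifies the cost. We describe it for an arbitrary real symmetric matrix $J$, as Section 5 needs this generality.

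**Exceptional entries** A partition is *equitable* if, for all cells $C,C'$ and each value $a$, the number of $u\in C'$ with $J_{vu}=a$ is the same for all $v\in C$. The orbits of any subgroup of $G_J$ form such a partition. Let $B$ be the matrix that equals, on each block, the most frequent value of $J$ there (the smallest, in case of ties). Call an entry *exceptional* if $J$ and $B$ differ at it, and let $\rho_{CC'}=\rho_{C'C}$ be the fraction of exceptional entries in $C\times C'$. Set
$$\ell(\rho)=\max\{1,\log(1/\rho)\},\qquad \mathrm{gain}(C,C')=|C'|\,\rho_{CC'}\,\ell(\rho_{CC'}),$$
with gain zero when $\rho_{CC'}=0$.

**Choice of anchors** Fix $t\ge1$ and $\kappa\ge1$, and put $M=(4t)^4$. A cell is *small* if it has at most $M$ nodes. A block is *small* if both its cells are small, and *large* otherwise. Let $w(C')=\kappa$ for small cells and $w(C')=1$ for the others. Call $C$ *active* if
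$$\sum_{C'}w(C')\,\mathrm{gain}(C,C')>t\log|C|.$$

**Lemma 4.1 (Anchoring).** Start from an equitable partition. While some cell is active, choose any node in an active cell, and pass to any equitable refinement in which that node is a singleton. The cells $C_1,C_2,\dots$ from which nodes are chosen satisfy
$$\sum_i\log|C_i|\le\frac nt(\log n+\kappa\log M).$$
At termination:

1. every row has at most $2t$ exceptional entries in large blocks;
2. every small cell $C$ satisfies $\sum_{C'\text{ small}}\mathrm{gain}(C,C')\le T$, where $T=t\log M/\kappa$.

For graphs we refine by color refinement. This procedure computes an ordered equitable refinement in polynomial time and commutes with relabeling the nodes (McKay & Piperno, 2014).

> **Algorithm 1: Adaptive anchors**
>
> **Inputs:** graph $A$, error $\delta\ge3/n$
>
> 1. Set $t=\delta n/3$ and $\kappa=\log M$. Apply color refinement to the trivial partition.
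> 2. While some cell is active, draw a uniform node from the first active cell, move it to a new last cell, and apply color refinement.
> 3. Return the sequence $Z$ of drawn nodes, the partition, and the matrix $B$.

**Corollary 4.2.** Algorithm 1 gives an autoencoder that always makes at most $\delta n$ errors in each row of $A$. Its rate is at most $\frac3\delta\big(\log n+16\log^2(2\delta n)\big)$.

Both statements are proved in Appendix A.2. The algorithm uses polynomially many arithmetic operations and evaluations of logarithms. It computes neither a canonical form nor an automorphism. For $\delta<3/n$, a uniform random ordering of the nodes gives exact reconstruction at rate $\log n!\le3\delta^{-1}\log n$. This proves the upper bound in Theorem 3.4.

**Remark 4.3.** One can also apply Lemma 4.1, with the same parameters, to the matrix that labels each unordered pair by its $G_A$-orbit. Every symmetric matrix computed equivariantly from $A$ is then block-constant outside the exceptional entries. A single encoding of the same rate therefore serves all such link prediction targets.

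## 5 Symmetry breaking with eigenvectors

For a symmetric matrix $J$, let $L_\delta(J)$ be the subgroup of $G_J$ that fixes every eigenvector whose eigenvalue exceeds $\delta n$ in absolute value. The quotient $G_J/L_\delta(J)$ is the group induced on the leading eigenspaces. If $K\le G_J$, then $P_K$ and $J$ commute and have a common orthonormal eigenbasis. Hence
$$K\le L_\delta(J)\iff\|J(I-P_K)\|\le\delta n. \tag{1}$$

Using a basis of leading eigenvectors as the encoding $v$ in Proposition 3.3 costs $\log[G_A:L_\delta(A)]$ bits. This cost is essentially optimal on each individual graph.

**Proposition 5.1.** Let $\delta\ge1/n$. There is an autoencoder that has, on every graph $A$, spectral error at most $\delta$ and entropy at most $\log[G_A:L_\delta(A)]$. Conversely, any autoencoder with expected spectral error at most $\delta$ on $A$ has entropy at least $\frac12\log[G_A:L_{4\delta}(A)]$ on $A$.

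The proof is in Appendix A.3. It remains to bound the index. The leading eigenspaces have total dimension at most $\delta^{-2}$ and are spanned by the projections of that many coordinate vectors. Fixing the corresponding nodes gives the bound $\delta^{-2}\log n$. The true dependence on $1/\delta$ is nearly linear.

**Theorem 5.2.** For every symmetric $J\in[-1,1]^{n\times n}$ and $1/n\le\delta\le1/2$,
$$\log[G_J:L_\delta(J)]\lesssim\Psi(n,\delta).$$

Together with Proposition 5.1, this gives the upper bound in Theorem 3.5. The lower bound there shows that Theorem 5.2 is sharp for every $1/n\le\delta\le2^{-9}$, even for adjacency matrices.

The proof (Appendix A.4) passes to a subgroup three times. Anchors first make the part of $J$ that varies within blocks sparse. Jordan's theorem then makes the action on the remaining large eigenspaces abelian. Finally, each character of this action is seen by many nodes, and a double count shows that such characters generate a small group. We use Collins's (2007) form of Jordan's theorem, which depends on the classification of finite simple groups.

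**Example 5.3.** The factor $\sqrt{\log\log n}$ is forced by a bipartite graph. One side consists of words $a\in[r]^m$. The other consists of tests "is $a_i\in S$?" with $i\in[m]$ and $S\subseteq[r]$. Join each word to the tests it passes, and duplicate nodes to balance the sides. The group $S_r^m$ acts faithfully on eigenvectors with eigenvalues of order $n/\sqrt{mr}$. Taking $r\asymp\log n$ and $m\asymp r/\log r$ gives $\delta\asymp(mr)^{-1/2}$ and
$$\log|S_r^m|\asymp mr\log r\asymp\delta^{-1}\log n\sqrt{\log\log n}.$$
The details are in Appendix A.5.

## 6 Ground states of Ising models

Let $H_{J,h}(\sigma)=-\sigma^\top J\sigma-h^\top\sigma$, where $J\in[-1,1]^{n\times n}$ is symmetric with zero diagonal and $h\in\mathbb R^n$. Following the ground-state experiment of Lawrence et al. (2025), a jointly equivariant network outputs $\mu=f(J,h,Z,\epsilon)\in[-1,1]^n$. The spins $\sigma_u\in\{\pm1\}$ are then drawn independently with means $\mu_u$, so their expected energy is $H_{J,h}(\mu)$. Only $Z$ is charged.

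Let $R_{\rm gs}(n,\delta)$ be the infimal rate at which the expected energy is within $\delta n^2$ of the ground-state energy for all $(J,h)$.

**Theorem 6.1.** For $1/n\le\delta\le2^{-9}$,
$$\delta^{-1}\log(2\delta n)\lesssim R_{\rm gs}(n,\delta)\lesssim\Psi(n,\delta).$$
In particular, $R_{\rm gs}(n,\delta)\asymp\delta^{-1}\log n$ if also $\delta\ge\log\log n/\log n$.

The proof is in Appendix A.7. It shows that, at fixed $\delta$, every such Hamiltonian has a nearly optimal product state with only polynomially many images under the Hamiltonian's symmetry group.

## 7 Related work

The closest work is Lawrence et al. (2025), from which we take the entropy cost and both tasks. Their minimality result concerns noise on which the group acts freely, and they leave partial symmetry breaking for future work. Xie & Smidt (2024) minimize the size of symmetry breaking sets when the desired output symmetry is given. Goel et al. (2026) use symmetry-breaking inputs to obtain equivariance to a prescribed subgroup. In our problem the subgroup is chosen to meet an error budget. Shao et al. (2026) measure how many edges of a given graph are indistinguishable to an encoder, and the symmetry gap of Vondrák (2013) measures the loss in optimization when no symmetry is broken. We know of no earlier determination of the trade-off between entropy and error.

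Anchors appear in graph networks (You et al., 2019; Dupty et al., 2022) and, much earlier, in isomorphism testing. Babai (1980) used a random set of nodes to separate all pairs whose neighborhoods differ substantially. In our terms, his argument gives $R_1\lesssim\delta^{-1}\log^2n$. Theorem 3.4 shows that this is optimal when $\delta n$ is at least a fixed power of $n$, and improves it to the optimal order otherwise.

The potential in Lemma 4.1 is a weighted version of the entropy potential in correlation rounding (Barak et al., 2011; Raghavendra & Tan, 2012). That method conditions on $O(\delta^{-2})$ variables, which corresponds to $O(\delta^{-2}\log n)$ bits for ground states. Jain et al. (2019) show that $\delta^{-2}$ variables are necessary for correlation rounding of general distributions. Theorem 6.1 saves a factor $1/\delta$ in bits by using the structure of finite groups.

The orbits of $L_\delta(A)$ form a weakly regular partition in the sense of Frieze & Kannan (1999), and Theorem 5.2 bounds the index of the subgroup rather than the number of cells. Szegedy (2011) uses the leading eigenspaces to obtain a regularity lemma that is approximately invariant under all automorphisms. The use of eigenvalue multiplicity in Appendix A.4 follows Gowers (2008), and our character count is in the spirit of the large-spectrum lemma of Chang (2002).

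## 8 Conclusion

Exact graph reconstruction can require order $n\log n$ bits of symmetry breaking. At any fixed small error, the worst-case requirement is of order $\log^2n$ for links, and of order $\log n$ for cuts, spectra and ground states. For autoencoders we determined the dependence on the error as well.

Some questions remain. For ground states our bounds differ by a factor of up to $\sqrt{\log\log n}$ when $n^{-1/2}\le\delta<\log\log n/\log n$, and can differ by more for smaller $\delta$. We have not given an efficient sampler attaining the spectral rate. Our errors are additive, so a graph of average degree $\Delta$ calls for $\delta$ below $\Delta/n$. Finally, the results concern what networks can represent, and we have not tested whether these low-entropy encodings improve training.

## References

- L. Babai. On the complexity of canonical labeling of strongly regular graphs. *SIAM J. Comput.* 9, 1980.
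- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.
- M. J. Collins. On Jordan's theorem for complex linear groups. *J. Group Theory* 10, 2007.
- M. H. Dupty, Y. Dong, W. S. Lee. PF-GNN: Differentiable particle filtering based approximation of universal graph representations. *ICLR*, 2022.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
- A. Goel, D. Lim, H. Lawrence, S. Jegelka, N. Huang. Any-subgroup equivariant networks via symmetry breaking. arXiv:2603.19486, 2026.
- W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.* 17, 2008.
- V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
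- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.
- H. Lawrence, V. Portilheiro, Y. Zhang, S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025.
- B. D. McKay, A. Piperno. Practical graph isomorphism, II. *J. Symbolic Comput.* 60, 2014.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- V. G. Satorras, E. Hoogeboom, M. Welling. E(n) equivariant graph neural networks. *ICML*, 2021.
- C. Shao, D. Loveland, T. Käfer, D. Koutra. Edge-level automorphism in GNNs: a quantitative framework and effective designs for link prediction. arXiv:2609.34729, 2026.
- B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.
- B. Szegedy. Limits of kernel operators and the spectral regularity lemma. *European J. Combin.* 32, 2011.
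- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.
- Y. Xie, T. Smidt. Equivariant symmetry breaking sets. arXiv:2402.02681, 2024.
- J. You, R. Ying, J. Leskovec. Position-aware graph neural networks. *ICML*, 2019.

## A Proofs

We use two elementary facts about node-wise latent spaces.

**(F1) Block-constant matrices can be encoded.** Let $c:[n]\to[n]$ label the cells of a partition, and let $B_{uv}=Q_{c(u),c(v)}$ with $Q\in[0,1]^{n\times n}$. Give node $u$ the embedding $(e_{c(u)},Q_{c(u),\cdot})\in\mathbb R^{2n}$. Decode the pair $(u,v)$ as the inner product of the second half of $u$'s embedding with the first half of $v$'s, clipped to $[0,1]$. This decoder is equivariant and returns $B$.

**(F2) Every output is nearly block-constant.** Let $K\le G_A\cap G_Z$. The rows of $f(A,Z,\epsilon)$ are constant on $K$-orbits. This array, and hence $\hat A$, is therefore fixed by every permutation that preserves each orbit. By changing only the diagonal of $\hat A$, we obtain a matrix $B\in[0,1]^{n\times n}$ that is constant on products of $K$-orbits. In particular $BP_K=B$. The change affects each of the three errors by at most $1/n$. So if $\hat A$ has expected error at most $\delta$, with $\delta\ge1/n$, then $B$ has expected error at most $2\delta$.

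### A.1 Proof of Proposition 3.3

Given $X=x$, the law of $Z$ is $\Gamma$-invariant. Thus
$$\mathbb P(Z=z\mid X=x)\le1/|\Gamma z|=1/[\Gamma:\Gamma\cap G_z].$$
Taking logarithms and expectations proves part 1.

In part 2, equivariance is inherited from $\tilde g$. The element $\tilde g$ ranges over a left coset of $G_{x_0}$, so $\tilde gv(x_0)$ takes at most $[G_{x_0}:L]$ values. ∎

### A.2 Proofs of Lemma 4.1 and Corollary 4.2

*Proof of Lemma 4.1.* If $\{v\}$ is a cell of an equitable partition, then $u\mapsto J_{vu}$ is constant on every cell. Singletons therefore have zero gain and are never active, so the process terminates.

Let $s_u$ be the size of the cell containing $u$, and define
$$\Phi=\sum_u\big(\log s_u+\kappa\log\min\{s_u,M\}\big).$$
Then $0\le\Phi\le n(\log n+\kappa\log M)$, and no summand increases under refinement.

Suppose $v$ is chosen from an active cell $C$. Fix a cell $C'$ and write $\rho=\rho_{CC'}$. By equitability, each value has the same frequency in row $v$ of the block as in the whole block. So exactly $\rho|C'|$ nodes $u\in C'$ have $(v,u)$ exceptional. Each exceptional value occurs at most $\rho|C'|$ times in this row. It also occurs at most $|C'|/2$ times, since it is no more frequent than the value of $B$.

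The new cells are contained in level sets of $u\mapsto J_{vu}$. For each exceptional $u$, the quantity $\log s_u$ thus falls by at least $\ell(\rho)$, and its summand falls by at least $w(C')\ell(\rho)$. Summing over $u$ and $C'$ shows that $\Phi$ falls by more than $t\log|C|$. This proves the bound on $\sum_i\log|C_i|$.

At termination no cell is active. Part 2 follows because $\log|C|\le\log M$ for small $C$.

For part 1, consider a large block with cells $D,D'$, where $|D|\le|D'|=s$, and exceptional fraction $\rho>0$. Since $s>M$, we have $t\le s^{1/4}/4$. Also $\log s\le4s^{1/4}$. As $D$ is inactive,
$$s\rho\le\mathrm{gain}(D,D')\le t\log s\le\sqrt s.$$
Hence $\ell(\rho)\ge\frac12\log s$. It follows that every large block $C\times C'$ has $\mathrm{gain}(C,C')\ge\frac12|C'|\rho_{CC'}\log|C|$. If $|C|\ge2$, inactivity of $C$ now gives $\sum|C'|\rho_{CC'}\le2t$, where the sum is over large blocks. If $|C|=1$, its row has no exceptional entries. ∎

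*Proof of Corollary 4.2.* Every step commutes with relabeling, so $\mathbb P(Z\mid X)$ is equivariant and the final ordered partition is a jointly equivariant function of $(A,Z)$. Encode $B$ by (F1). Since $\kappa=\log M$, we have $T=t$, and each row has at most $3t=\delta n$ exceptional entries.

The sequence $Z$ determines the run and has probability $\prod_i|C_i|^{-1}$. Its entropy is thus at most $\frac nt(\log n+\log^2M)$. Finally, $\log M\le4\log(2\delta n)$. ∎

### A.3 Proof of Proposition 5.1

For each orbit representative $A$, let $L=L_\delta(A)$. The matrix $B=P_LAP_L=AP_L$ is constant on products of $L$-orbits and has entries in $[0,1]$. By (1), $\|A-B\|\le\delta n$. Its encoding (F1) is fixed by $L$, so Proposition 3.3(2) gives the first claim.

For the converse, take $K=G_A\cap G_Z$ and $B$ as in (F2). By Markov's inequality, with probability at least $1/2$,
$$\|A(I-P_K)\|=\|(A-B)(I-P_K)\|\le4\delta n.$$
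On this event $K\le L_{4\delta}(A)$ by (1). Apply Proposition 3.3(1). ∎

### A.4 Proof of Theorem 5.2

Collins (2007) proved that, for $r\ge71$, every finite subgroup of $GL_r(\mathbb C)$ has an abelian normal subgroup of index at most $(r+1)!$. Smaller dimensions embed in $GL_{71}(\mathbb C)$, and $GL_1(\mathbb C)$ is abelian. So there is an absolute constant $c_0$ such that the index is at most $r^{c_0r}$ for all $r\ge1$.

**Lemma A.1.** Let $E\in[-2,2]^{n\times n}$ be symmetric, $K\le G_E$, and $\theta>0$. Decompose the complex eigenspaces of $E$ with $|\lambda|>\theta$ into mutually orthogonal irreducible representations $W_j$ of $K$, of dimensions $r_j$. The subgroup $L\le K$ acting trivially on all $W_j$ satisfies
$$\log[K:L]\le c_0\sum_jr_j\log r_j+\frac{2n}\theta\log n.$$

*Proof.* Apply Collins's theorem to the image of $K$ on each $W_j$, and intersect the preimages of the abelian subgroups. The resulting subgroup $K_1$ has $\log[K:K_1]\le c_0\sum_jr_j\log r_j$. The space $\bigoplus_jW_j$ has a basis $\xi_1,\xi_2,\dots$ of eigenvectors of $E$ on which $K_1$ acts by linear characters $\chi_1,\chi_2,\dots$.

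Let $S_i$ be the support of $\xi_i$. Since
$$\theta\|\xi_i\|_\infty<\|E\xi_i\|_\infty\le2|S_i|\,\|\xi_i\|_\infty,$$
we have $|S_i|>\theta/2$.

The order of a group of linear characters equals the index of their common kernel. Let $d_i$ be the order of $\chi_i$ modulo $\langle\chi_1,\dots,\chi_{i-1}\rangle$. The common kernel of all the $\chi_i$ then has index $\prod_id_i$ in $K_1$, and it is contained in $L$.

Fix a node $u$. Every $\chi_i$ with $u\in S_i$ is trivial on the stabilizer of $u$ in $K_1$, which has index at most $n$. These characters therefore generate a group of order at most $n$. If we adjoin them in increasing order of $i$, each multiplies the order by at least $d_i$. Thus $\sum_{i:u\in S_i}\log d_i\le\log n$. Summing over $u$ gives $\frac\theta2\sum_i\log d_i\le n\log n$. ∎

*Proof of Theorem 5.2.* First apply Lemma A.1 with $E=J$, $K=G_J$ and $\theta=\delta n$. Since $\sum_jr_j\le\|J\|_F^2/\theta^2\le\delta^{-2}$, this gives
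$$\log[G_J:L_\delta(J)]\le2c_0\,\delta^{-2}\log(1/\delta)+2\delta^{-1}\log n.$$

It remains to prove the bound with the second term of the minimum in $\Psi$. Put $t=\delta n/6$. If $t<1$, then $\log n!\le6\delta^{-1}\log n$ suffices. Otherwise set $M=(4t)^4$ and $\kappa=\sqrt{\log\log M}$. Note that $\kappa^2\ge3$ and $\kappa\le\log M$.

**Step 1: Anchors.** Run Lemma 4.1 from the orbit partition of $G_J$. At each step, pass to the stabilizer of the chosen node in the current group, and refine to its orbits. The final group $K$ has index $\prod_i|C_i|$, so
$$\log[G_J:K]\le\frac nt(\log n+\kappa\log M).\tag{2}$$
Write $J=B+E+E'$, where $E$ and $E'$ are the restrictions of $J-B$ to the small and large blocks. Both are symmetric, commute with $K$, and have entries in $[-2,2]$. The absolute row sums of $E'$ are at most $4t$, so $\|E'\|\le4t$.

Let $W_j$, $r_j$ and $L$ be as in Lemma A.1 for the matrix $E$, the group $K$ and $\theta=2t$. By Lemma 4.1(2), $\|E\|_F^2\le4nT$, and hence
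$$\sum_jr_j\le nT/t^2.\tag{3}$$

**Step 2: High-dimensional representations come from sparse blocks.** For $y\ge0$, let $E^y$ be the restriction of $E$ to the blocks with $\rho>0$ and $\ell(\rho)>y$. A block of $E$ has squared Frobenius norm at most $4\rho_{CC'}|C||C'|$, so Lemma 4.1(2) gives
$$\int_0^\infty\|E^y\|_F^2\,dy\le4\sum_{C,C'\text{ small}}|C|\,\mathrm{gain}(C,C')\le4nT.\tag{4}$$
We claim that
$$\|(E-E^y)\xi\|\le2T\sqrt{2^y/r_j}\,\|\xi\|\qquad\text{for }\xi\in W_j.\tag{5}$$

Restriction to a cell $C'$ commutes with $K$, so it maps $W_j$ to zero or to an irreducible representation of dimension $r_j$. By Schur's lemma, the block $E_{CC'}$ acts on this image as a multiple $c\ge0$ of an isometry, and $r_jc^2\le\|E_{CC'}\|_F^2$. Writing $\xi_{C'}$ for the restriction of $\xi$, we get
$$\|E_{CC'}\xi_{C'}\|\le2\sqrt{\rho_{CC'}|C||C'|/r_j}\;\|\xi_{C'}\|.$$

Define a symmetric matrix $N$, indexed by cells, by $N_{CC'}=\sqrt{\rho_{CC'}|C||C'|}$ on the nonzero blocks of $E-E^y$, and zero elsewhere. The triangle inequality within each cell gives $\|(E-E^y)\xi\|\le2r_j^{-1/2}\|N\|\|\xi\|$.

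Conjugating $N$ by $\mathrm{diag}(\sqrt{|C|})$ turns its nonzero entries into $|C'|\sqrt{\rho_{CC'}}$. These blocks have $\rho_{CC'}\ge2^{-y}$, so each such entry is at most $2^{y/2}\,\mathrm{gain}(C,C')$. The row sums are therefore at most $2^{y/2}T$. This bounds the spectral radius of $N$, which equals $\|N\|$, and proves (5).

**Step 3: Counting dimensions.** Put $y_0=2\log(2T/t)$, so that $0\le y_0\le2+2\kappa^2$. Suppose $\log r_j\ge y+y_0$, and let $\xi\in W_j$ be a unit vector. Then $\|E\xi\|>2t$, while (5) gives $\|(E-E^y)\xi\|\le t$. Hence $\|E^y\xi\|\ge t$. Summing over orthonormal bases of these mutually orthogonal spaces gives
$$t^2\sum_{j:\ \log r_j\ge y+y_0}r_j\le\|E^y\|_F^2.$$
Integrating over $y$ and using (4) yields $\sum_jr_j(\log r_j-y_0)_+\le4nT/t^2$. With (3),
$$\sum_jr_j\log r_j\le\frac{nT}{t^2}(4+y_0)\le\frac nt\cdot\frac{\log M}\kappa(6+2\kappa^2)\le4\,\frac nt\,\kappa\log M.$$

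**Step 4: Conclusion.** Lemma A.1 and (2) now give
$$\log[G_J:L]\lesssim\frac nt(\log n+\kappa\log M)\lesssim\frac1\delta\Big(\log n+\log(4\delta n)\sqrt{\log\log(4\delta n)}\Big).$$
The rows of $B$ are constant on $L$-orbits, so $B(I-P_L)=0$. The definition of $L$ gives $\|E(I-P_L)\|\le2t$. Therefore $\|J(I-P_L)\|\le2t+4t=\delta n$, and $L\le L_\delta(J)$ by (1). ∎

### A.5 Proof of the lower bound in Theorem 3.5

Since $R_\square\le R_{\rm op}$, it suffices to bound $R_\square$. We use Grothendieck's inequality, whose real constant is less than 2 (Krivine, 1979). For any real matrix $D$ and real vectors $a_u,a'_v$ of norm at most one,
$$\sum_{u,v}D_{uv}\langle a_u,a'_v\rangle\le2\max_{x,y\in[-1,1]^n}x^\top Dy.$$

**Lemma A.2.** Let $\delta\ge1/n$, let $A$ be a graph, and let $\Gamma\le G_A$. Let $F\subseteq\mathbb R^n$ be a subspace invariant under $A$ and $\Gamma$. Suppose that:

1. every eigenvalue of $A$ on $F$ has absolute value at least $\theta>0$;
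2. the orthogonal projection onto $F$ has diagonal entries at most $\Lambda$;
3. $\log|K|\le\beta\dim\big((I-P_K)F\big)$ for every $K\le\Gamma$.

Then $R_\square(n,\delta)\ge\log|\Gamma|-4\beta\Lambda\delta n^2/\theta$.

*Proof.* Consider an autoencoder with expected cut error at most $\delta$. Take $K=\Gamma\cap G_Z$ and $B$ as in (F2). The subspace $F_0=(I-P_K)F$ of $F$ is $A$-invariant, and $B$ vanishes on it. Choose an orthonormal eigenbasis $\xi_i$ of $F_0$, with eigenvalues $\lambda_i$.

The vectors $a_u=(\mathrm{sign}(\lambda_i)\xi_i(u))_i$ and $a'_v=(\xi_i(v))_i$ have squared norms at most $\Lambda$. Hence
$$\theta\dim F_0\le\sum_i|\lambda_i|=\sum_{u,v}(A-B)_{uv}\langle a_u,a'_v\rangle\le2\Lambda n^2d_\square(A,B).$$
Taking expectations gives $\mathbb E\log|K|\le4\beta\Lambda\delta n^2/\theta$. Apply Proposition 3.3(1). ∎

We apply the lemma to three graphs, each padded to $n$ nodes with isolated nodes. We use $\log k!\ge\frac k2\log k$. We also use that a permutation group whose orbits $O$ have size at most $k$ satisfies
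$$|K|\le\prod_O|O|!\le k^{\sum_O(|O|-1)}.\tag{6}$$

For the first two graphs, choose a prime $p\in[128\delta n,256\delta n]$ and put $b=\lfloor n/p\rfloor$. Then
$$b\ge2,\qquad b\ge\frac n{2p}\gtrsim\frac1\delta,\qquad\frac{\delta n^2}{p^2}\le\frac b{64}.\tag{7}$$

**Cliques** Take $b$ disjoint cliques of size $p$, permuted by $\Gamma=S_b$. Let $F$ be spanned by their indicator vectors. We may take $\theta=p/2$ and $\Lambda=1/p$, and (6) gives $\beta=\log b$. Lemma A.2 and (7) give $R_\square\ge\frac38b\log b$.

**Circulants** Take $b$ copies of the graph on $\mathbb Z_p$ in which distinct $u,v$ are adjacent when $\cos(2\pi(u-v)/p)>0$. Let $\Gamma=\mathbb Z_p^b$, and let $F$ be spanned by $\cos(2\pi u/p)$ and $\sin(2\pi u/p)$ on each copy. The eigenvalue on $F$ is
$$\tfrac12\sum_{k\in\mathbb Z_p}|\cos(2\pi k/p)|-1\ge p/4-1\ge p/8.$$
So we may take $\theta=p/8$ and $\Lambda=2/p$. If $K$ acts nontrivially on exactly $c$ copies, then $|K|\le p^c$ and $\dim((I-P_K)F)=2c$. Thus $\beta=\frac12\log p$ is valid, and $R_\square\ge\frac12b\log p$.

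Since $bp\ge n/2$, these two graphs together give
$$R_\square(n,\delta)\gtrsim\delta^{-1}\log n.\tag{8}$$

**Words and tests** For $m\ge2$ put $r=\lceil m\log m\rceil$, so that $m\le r\le m^2$. Suppose
$$4^r\le\delta n\qquad\text{and}\qquad1024\,\delta\sqrt{mr}\le1.\tag{9}$$
Let $U=[r]^m$ and $V=[m]\times\{0,1\}^r$. Join $a\in U$ to $(i,x)\in V$ when $x_{a_i}=1$.

Put $s=\lceil256\sqrt{mr}\,\delta n\rceil$. Then $|U|,|V|\le4^r\le s\le n/2$. Replace each node of $U$ by $\lfloor s/|U|\rfloor$ duplicates, and likewise for $V$. The two sides now have sizes $n_U,n_V\in[s/2,s]$. Take $b=\lfloor n/(2s)\rfloor\ge n/(4s)$ disjoint copies. The group $\Gamma=S_r^{mb}$ acts faithfully by relabeling the alphabet $[r]$, separately in each position of each copy.

Within one copy, for $i\in[m]$ and $y\in\mathbb R^r$ with $\sum_ky_k=0$, define
$$\xi_{i,y}(a)=y_{a_i},\qquad\eta_{i,y}(j,x)=\mathbf 1_{j=i}\langle x,y\rangle,$$
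each extended by zero to all other nodes. Let $F$ be the span of these vectors over all copies. Averaging over $a$ and over $x$ gives
$$A\xi_{i,y}=\frac{n_U}r\eta_{i,y},\qquad A\eta_{i,y}=\frac{n_V}{4m}\xi_{i,y}.$$
Thus $A^2=n_Un_V/(4mr)$ on $F$, and we may take $\theta=s/(4\sqrt{mr})$.

Vectors with different $i$ are orthogonal, and
$$\|\xi_{i,y}\|^2=\frac{n_U}r\|y\|^2,\qquad\|\eta_{i,y}\|^2=\frac{n_V}{4m}\|y\|^2.$$
As $y$ runs over an orthonormal basis of the sum-zero subspace, we have $\sum_yy_k^2\le1$ and $\sum_y\langle x,y\rangle^2\le\|x-\frac12\mathbf 1\|^2=r/4$. The diagonal of the projection onto $F$ is therefore at most $mr/n_U$ on one side and $mr/n_V$ on the other. We may take $\Lambda=2mr/s$.

As a representation of $\Gamma$, the space $F$ consists of two copies of the sum-zero subspace of each of the $mb$ alphabets. Hence $\dim((I-P_K)F)=2\sum_O(|O|-1)$, where $O$ runs over the orbits of $K$ on these alphabets. By (6), $\beta=\frac12\log r$ is valid. Lemma A.2 gives
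$$R_\square\ge mr\log r\left(\frac b2-\frac{16\sqrt{mr}\,\delta n^2}{s^2}\right)\ge\frac b4\,mr\log r\gtrsim\frac{\sqrt{mr}\,\log r}\delta.\tag{10}$$

If (9) fails for $m=2$, the minimum in $\Psi$ is bounded by a constant and (8) suffices. Otherwise take the largest $m$ satisfying (9). Passing from $m$ to $m+1$ changes $m$ and $r$ by bounded factors, so one of the following holds.

- $r\gtrsim\log(4\delta n)$. Since $m\ge r/(2\log r)$, we get $\sqrt{mr}\log r\gtrsim r\sqrt{\log r}\gtrsim\log(4\delta n)\sqrt{\log\log(4\delta n)}$.
- $\sqrt{mr}\gtrsim1/\delta$. Since $r\ge\sqrt{mr}\ge2$, we get $\sqrt{mr}\log r\gtrsim\delta^{-1}\log(1/\delta)$.

In both cases, (8) and (10) give $R_\square\gtrsim\Psi$. ∎

### A.6 Proof of the lower bound in Theorem 3.4

By (8), $R_1\ge R_\square\gtrsim\delta^{-1}\log n$. For the other term, choose $s=2^k\in[128\delta n,256\delta n]$, so that $k\ge7$. Consider the bipartite graph on two copies of $\mathbb F_2^k$ that joins $x$ to $y$ when $x\cdot y=1$. Each $g\in GL_k(\mathbb F_2)$ is an automorphism, acting by $g$ on one side and by $g^{-\top}$ on the other.

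Take $b=\lfloor n/(2s)\rfloor\ge n/(4s)$ copies, pad with isolated nodes, and let $\Gamma=GL_k(\mathbb F_2)^b$. Consider an autoencoder with expected entrywise error at most $\delta$. Let $K=\Gamma\cap G_Z$, let $K_i$ be its image on the $i$th copy, and take $B$ from (F2). Call a copy *bad* if, on each side, at least half of the nodes lie in orbits of size at least $2\sqrt s$.

The matrix $((-1)^{x\cdot y})$ has norm $\sqrt s$. For orbits $O,O'$ on opposite sides, both of size at least $2\sqrt s$, it follows that
$$\Big|\sum_{x\in O,\,y\in O'}(-1)^{x\cdot y}\Big|\le\sqrt{s|O||O'|}\le\tfrac12|O||O'|.$$
The edge density of $O\times O'$ thus lies in $[1/4,3/4]$, and any constant prediction has total error at least $|O||O'|/4$ on this block. Counting both orientations, a bad copy contributes error at least $s^2/8$. The expected number of bad copies is therefore at most $16\delta n^2/s^2\le b/2$.

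In a copy that is not bad, more than half of one side lies in orbits smaller than $2\sqrt s$. These vectors span $\mathbb F_2^k$, so they contain a basis. An element of $K_i$ is determined by the images of this basis, which gives $|K_i|\le(2\sqrt s)^k=2^{k^2/2+k}$. Since $|GL_k(\mathbb F_2)|\ge2^{k^2-2}$ and $k\ge7$, the index of $K_i$ is at least $2^{k^2/4}$.

Finally, $K\le\prod_iK_i$, so Proposition 3.3(1) gives $R_1\ge bk^2/8\gtrsim\delta^{-1}\log^2(\delta n)$. ∎

### A.7 Proof of Theorem 6.1

For each orbit representative $(J,h)$, let $\sigma$ be the lexicographically first ground state. Put $L=G_{J,h}\cap L_\delta(J)$ and $\mu=P_L\sigma\in[-1,1]^n$. Since $P_L$ fixes $h$ and commutes with $J$, (1) gives
$$H_{J,h}(\mu)-H_{J,h}(\sigma)=\sigma^\top J(I-P_L)\sigma\le\delta n^2.$$
Moreover $[G_{J,h}:L]\le[G_J:L_\delta(J)]$. The upper bound follows from Theorem 5.2 and Proposition 3.3(2), with the network returning $Z=\tilde g\mu$.

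For the lower bound take $p$ and $b$ as in (7), and $h=0$. On each of $b$ copies of $\mathbb Z_p$, put $J_{uv}=\cos(2\pi(u-v)/p)$ for $u\ne v$. Set all other couplings to zero. The energy of one copy is
$$-\Big|\sum_u\mu_ue^{2\pi iu/p}\Big|^2+\sum_u\mu_u^2.$$
This function is multilinear, so its minimum over $[-1,1]^p$ is the ground-state energy. Taking $\mu_u=\cos(2\pi u/p)$ shows that the minimum is at most $-p^2/4+p/2\le-p^2/8$. For constant $\mu$ the energy is nonnegative.

Let $\Gamma=\mathbb Z_p^b$, and suppose $K=\Gamma\cap G_Z$ acts nontrivially on exactly $c$ copies. As $p$ is prime, $K$ is transitive on each of them, and the network's output is constant there. The excess energy is at least $cp^2/8$, so $\mathbb Ec\le8\delta n^2/p^2\le b/8$. Since $|K|\le p^c$, Proposition 3.3(1) gives
$$R_{\rm gs}(n,\delta)\ge\tfrac78\,b\log p\gtrsim\delta^{-1}\log(2\delta n).$$

If $\delta\ge\log\log n/\log n$, then $\delta^{-1}\log(1/\delta)\le\log n$ and $\log(2\delta n)\asymp\log n$, so the two bounds agree up to constants. ∎
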